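# Constructive Neural Network Learning of Piecewise Smooth Decision Boundaries at Nearly Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Keywords:** constructive learning algorithms, threshold networks, multi-category classification, generalization, minimax rates

## Abstract

Constructive learning algorithms grow a network of threshold neurons by adding layers that reduce the training error. Their convergence proofs give no guarantee on unseen patterns. This paper shows that such an algorithm can generalize at nearly the best possible rate, and that choosing the layer with the fewest errors can prevent this. We modify the multi-category *Tower* algorithm to score a layer by the number of errors it removes, divided by the square root of the number of labels it changes (capped at a value chosen by validation). The resulting algorithm is consistent for every distribution on the unit cube. In fixed dimension, with bounded input density and polynomial preprocessing of sufficient fixed degree, it runs in polynomial time and attains, up to logarithmic factors, the minimax rate for piecewise smooth decision boundaries of any smoothness $\gamma\ge1$ and any Tsybakov noise exponent. With arbitrary labels it competes with the best piecewise smooth classifier. In contrast, on some tasks with $m$ patterns and unrestricted noise, error-minimizing layers are worse than the minimax rate by a power of $m$ at every depth up to $m/\ln^4m$.

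## 1 Introduction

Constructive algorithms let the data determine the size of a neural network. The hope behind them is that a network grown only as needed will be small and will generalize well. This paper proves such a guarantee for a standard family of classification tasks.

### 1.1 Constructive Learning Algorithms

The *Tower* algorithm [Gallant, 1990] stacks threshold logic units (TLUs). Each new unit sees the input and the previous output, is trained by a procedure $\mathcal A$, and is then frozen. [Parekh *et al.*, 1997] extended it, along with five related algorithms, to real-valued patterns in $M$ categories. As in [Burgess, 1994], they append the attribute $\sum_i x_i^2$. One new layer can then repair any single error, so the training error can be driven to zero.

That report leaves three questions open. Which training procedure $\mathcal A$ is provably good? When should growth stop? Does the size of the network reflect the complexity of the task? Other theoretical work has studied storage capacity for random labels [West & Saad, 1997; Buhot & Gordon, 2000], or has bounded the risk in terms of whatever size the classifier reaches [Marchand & Sokolova, 2005].

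### 1.2 Issues in Learning Smooth Decision Boundaries

Suppose that the optimal decision boundary in $N$ dimensions has smoothness $\gamma$ and that the labels have noise exponent $\alpha$. Section 5 gives the definitions; $\alpha=0$ allows arbitrary noise. The best worst-case excess risk obtainable from $m$ examples is, up to logarithmic factors, $m^{-r}$, where

$$\rho=\frac{N-1}{\gamma},\qquad r=\min\Big\{\frac{1+\alpha}{2+\alpha+\alpha\rho},\ \frac1{1+\rho}\Big\}.\tag{1}$$

The theory of these rates rests on global minimization of the training error over very large families of sets [Mammen & Tsybakov, 1999; Tsybakov, 2004; Tsybakov & van de Geer, 2005; Han, 2021]. Rates for deep networks likewise assume a global minimizer [Kim *et al.*, 2021; Meyer, 2023]. Dyadic decision trees can be optimized in polynomial time, but their optimality results concern $\gamma\le1$ [Scott & Nowak, 2006]. We know of no earlier polynomial-time classifier shown to attain (1) for every fixed $N$, $\gamma>1$ and $\alpha$.

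### 1.3 Results and Related Ideas

We introduce the *Square-Root Tower* algorithm and prove the following.

- *Convergence.* Every added layer reduces the training error, and the running time is polynomial when the number of attributes after preprocessing is fixed (Theorem 1).
- *Generalization.* The algorithm satisfies a distribution-free risk bound (Theorems 2 and 3). With the preprocessing of [Parekh *et al.*, 1997] it is consistent for every distribution on the cube (Theorem 4).
- *Optimal rates.* For bounded densities, $\gamma\ge1$, and polynomial preprocessing of sufficient degree, it attains (1) up to logarithmic factors without being given $\gamma$ or $\alpha$ (Theorem 5). If $\rho\ge1$ or the noise is bounded, its worst-case number of weights is also minimal among threshold networks of that accuracy, up to logarithmic factors (Theorem 6).
- *Failure of error minimization.* For $\alpha=0$, error-minimizing layers cannot improve on the worst-case exponent $1/(2+\rho)$ at any depth up to $m/\ln^4m$ (Theorem 7). For $N=3$ and $\gamma=2$ this is $m^{-1/3}$, against our $m^{-1/2}$.

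Several ingredients have precedents. Repeatedly relabelling a region to reduce the error is the method of [Tosh & Hsu, 2022] and [Globus-Harris *et al.*, 2022]. Tosh and Hsu also obtain square-root guarantees on each region, but from a different, randomized predictor. Square-root penalties appear in [Tsybakov & van de Geer, 2005] and, for the disjoint leaves of a tree, in [Scott & Nowak, 2006]. Choosing by gain per unit cost is the set cover rule of [Chvátal, 1979]. What is new here is a square-root bound for overlapping layers that depends only on the labels they change, together with a proof that greedy growth nearly minimizes it in comparison with partitions of the input space.

### 1.4 Notation

Examples $(X,Y)\in[0,1]^N\times\{1,\dots,M\}$ are drawn independently from a fixed distribution, with $M\ge2$. We use $m\ge2$ training examples $(X^p,Y^p)$ and $m$ further examples for validation.

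- Distribution of $X$: $\mu$
- Probability of category $c$ at $x$: $\eta_c(x)$
- Risk of a classifier $g$: $R(g)=\Pr(g(X)\ne Y)$
- A fixed Bayes classifier: $g^*$
- Excess risk: $\mathcal E(g)=R(g)-R(g^*)$
- Gap between the two largest values $\eta_c(x)$: $\delta(x)$
- Number of training errors: $e(g)$

A *projection* $\hat x$ is a list of $D$ polynomials in $x$, the first of which is 1. The *parabolic* projection is $(1,x_1,\dots,x_N,\sum_i x_i^2)$. The projection *of degree $q\ge2$* lists all monomials of degree at most $q$. We always assume that the span of the projection contains the parabolic one. Put

$$\Lambda=\ln M+D\ln(2m+1).$$

A *region* is a set $T=\{x\in[0,1]^N:\mathbf W\cdot\hat x\ge0\}$. Balls and halfspaces are regions. A *correction* $(T,c)$ assigns category $c$ on $T$ and leaves the current classifier unchanged elsewhere. Its *gain* $G$ is the resulting decrease in training errors. Its *extent* $n$ is the number of training patterns whose assigned category changes.

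Constants $C$, and constants $c$ appearing in bounds, are positive, independent of $m$, and may change from line to line.

Section 2 describes the algorithm. Sections 3 and 4 prove the general risk bound, and Section 5 applies it to smooth boundaries. Section 6 treats error-minimizing layers. Section 7 concludes with a discussion.

## 2 Square-Root Tower Algorithm

One *Tower* layer of $M$ bipolar neurons can perform any correction $(T,c)$. Let $F(x)=\mathbf W\cdot\hat x$ define $T$, and take $\kappa>\max_{[0,1]^N}|F|$. Let $C_j=1$ for $j=c$ and $C_j=-1$ otherwise. If $O_j$ is output $j$ of the previous layer, give the new neuron $j$ the net input

$$\kappa O_j+C_j(\kappa+F(x)).\tag{2}$$

Its sign is $C_j$ where $F>0$ and $O_j$ where $F<0$. This is the weight setting of [Parekh *et al.*, 1997], with a general region in place of a small ball.

We raise the bias in $F$ by a small, continuously distributed random amount. This preserves the training patterns in $T$ and ensures that $\mu\{F=0\}=0$ almost surely.

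For a parameter $\nu\ge1$, define the *cost* and *score* of a correction with $n\ge1$ by

$$\text{cost}=\sqrt{\min(n,\nu)},\qquad \text{score}=\frac{G}{\sqrt{\min(n,\nu)}}.$$

We say that $\mathcal A$ has *factor* $a\ge1$ if, whenever the largest score is positive, it returns a correction with at least $1/a$ of that score.

### 2.1 Multi-Category Square-Root Tower Algorithm

1. For each $\nu=1,4,\dots,4^{\lceil\log_4m\rceil}$, build a network $g_\nu$ with $K_\nu$ corrections as follows.

   (a) Begin with one layer that assigns category 1 to every pattern.

   (b) Call $\mathcal A$. If it returns a correction with score at least $\theta=260\Lambda$, add the layer (2), freeze it, and repeat this step. Otherwise stop.

2. Keep the network that minimizes the number of validation errors plus $K_\nu$. Call it $\hat g$, and call its number of corrections $\hat K$.

3. *(Optional.)* Correct each remaining training error with a ball centered at that pattern. Use a radius smaller than the least distance between two training patterns.

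All statements about network size concern $\hat g$, before step 3.

### 2.2 Convergence Proof

**Theorem 1:**

(a) There is a procedure $\mathcal A$ with factor $\sqrt2$ that solves $O(M\ln m)$ weighted error minimization problems for a single TLU. With it, the whole algorithm takes $M^{O(1)}m^{O(D)}$ arithmetic operations.

(b) Every correction reduces the training error. If $\mu$ has no atoms, step 3 almost surely reaches zero training errors, and it raises the expected risk by at most $2/(m+1)$.

**Proof:**

(a) Fix a category $c$ and consider the patterns not currently assigned to it. Put $v_p=1$ if $Y^p=c$, put $v_p=-1$ if pattern $p$ is currently correct, and put $v_p=0$ otherwise. For a correction $(T,c)$,

$$G-\lambda n=\sum_{X^p\in T}(v_p-\lambda).$$

Maximizing this sum means training a TLU with targets $\operatorname{sgn}(v_p-\lambda)$ and pattern weights $|v_p-\lambda|$. Do this for every $c$, for $\lambda=0$, and for all powers of two $\lambda\in[1/(4m),1/2]$. Return the result with the highest score.

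Let the best correction have gain $G^*\ge1$ and extent $n^*$. If $n^*\ge\nu$, the choice $\lambda=0$ matches its score. Otherwise some $\lambda$ in our list lies in $[G^*/(4n^*),G^*/(2n^*)]$. The corresponding maximizer satisfies

$$G\ge\lambda n+G^*/2\ge\sqrt{2\lambda nG^*}\ge G^*\sqrt{n/(2n^*)}.$$

This gives factor $\sqrt2$.

Each TLU problem can be solved by listing the cells of an arrangement of at most $m$ hyperplanes in $\mathbb R^D$. Each network has at most $m$ corrections, so the time bound follows.

(b) Corrections in step 1 have positive gain. Without atoms the patterns are almost surely distinct, so each correction in step 3 has gain one.

Step 3 affects a fresh pattern only if that pattern belongs to every closest pair among the $m+1$ patterns. At most two of the $m+1$ patterns have this property. By symmetry, the probability is at most $2/(m+1)$. □

Fitting residual errors with narrow spikes is a familiar way to interpolate without losing accuracy; see [Belkin *et al.*, 2019].

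**WTA Output Strategy**

Wherever $F\neq0$, exactly one of the net inputs (2) is positive. Independent outputs and winner-take-all (WTA) outputs therefore define the same classifier, and all our results hold for both.

## 3 Generalization of Tower Networks

A *list* is a classifier obtained from the constant 1 by successive corrections. If their extents are $n_1,\dots,n_K\ge1$, its total cost is

$$S=\sum_{t=1}^K\sqrt{\min(n_t,\nu)}.$$

Fix any classifier $f$ and put

$$Z(g)=e(g)-e(f)-m\big(R(g)-R(f)\big).$$

The next theorem charges each layer only for the square root of the number of labels it changes, however the regions overlap.

**Theorem 2:**
With probability at least $1-1/m$, every list $g$ and every $\nu\in\{1,4,16,\dots\}$ satisfy

$$|Z(g)|\le\frac{2m\,\mu\{g\ne f\}}{\sqrt\nu}+130\Lambda\,(S+\sqrt\nu).$$

**Proof:**

We use the Vapnik–Chervonenkis relative deviation inequalities [Boucheron *et al.*, 2005, Theorem 5.1]. Suppose that a family of events has at most $s$ traces on any $2m$ points, and let $H\ge\ln(4s/\epsilon)$. Then, with probability at least $1-2\epsilon$, the observed count $\hat b$ and expected count $b$ of every event in the family satisfy $|\hat b-b|\le2\sqrt{H\max(\hat b,b)}$. Solving this quadratic inequality gives

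$$|\hat b-b|\le2\sqrt{H\min(\hat b,b)}+4H.\tag{3}$$

*Comparing two classifiers.* Let $\mathcal G_k$ consist of $f$ and all classifiers obtained from the constant 1 by at most $k$ corrections. Regions have VC dimension at most $D$, so $\mathcal G_k$ has at most $2e^{k\Lambda}$ traces on $2m$ points. For $g,g'\in\mathcal G_k$, consider the events

$$\{g(X)\ne Y=g'(X)\}\quad\text{and}\quad\{g(X)\ne g'(X)\}.$$

Together they have at most $8e^{2k\Lambda}$ traces. Take $\epsilon=2^{-k-1}/m$ and sum over $k\ge1$. With probability at least $1-1/m$, inequality (3) holds for all these events with $H=5k\Lambda$.

Let $d(g,g')$ count the training patterns on which $g$ and $g'$ differ. Apply (3) to the two events in which exactly one of them is correct. For every $u\ge1$,

$$|Z(g)-Z(g')|\le2\sqrt{10k\Lambda\,d(g,g')}+40k\Lambda\le\frac{d(g,g')}{u}+50k\Lambda u.\tag{4}$$

*Deleting small corrections.* Write $\nu=4^{j_*}$. For $0\le j\le j_*$, let $g^{(j)}$ retain, in their original order, the $k_j$ corrections with $n_t\ge4^j$. Thus $g^{(0)}=g$.

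Suppose that in the full list none of the deleted corrections changes the label of a given pattern. By induction along the list, that pattern has the same label in the full and shortened lists after every step. Consequently,

$$d(g^{(j)},g^{(j+1)})\le\sum_{t:\,n_t<4^{j+1}}n_t,\qquad d(g^{(j_*)},f)\le d(g,f)+\sum_{t:\,n_t<\nu}n_t.$$

*Summing over scales.* Apply (4) to $(g^{(j)},g^{(j+1)})$ with $k=k_j$ and $u=2^j$. If $k_j=0$, the two classifiers coincide and contribute nothing. Apply (4) also to $(g^{(j_*)},f)$ with $k=\max(k_{j_*},1)$ and $u=\sqrt\nu$. Summing geometric series gives

$$\sum_{j<j_*}2^{-j}\sum_{t:\,n_t<4^{j+1}}n_t\le4S,\qquad\sum_{j\le j_*}2^jk_j\le2S.$$

We also have $\sum_{t:\,n_t<\nu}n_t/\sqrt\nu\le S$. Since $Z(f)=0$, we obtain

$$|Z(g)|\le d(g,f)/\sqrt\nu+5S+100\Lambda S+50\Lambda\sqrt\nu.$$

Finally, (3) gives $d(g,f)\le2m\mu\{g\ne f\}+25\Lambda\max(K,1)$. The theorem follows because $K\le S$ and $\Lambda\ge1$. □

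## 4 Risk of the Constructed Network

We compare the algorithm with classifiers that divide the cube into labelled regions. The regions of single neurons seldom tile the cube exactly, so we allow fractional tilings.

A *soft partition* is a finite measure $\pi$ on corrections $(T,c)$ such that $\pi\{(T,c):x\in T\}\le1$ for every $x$. For a classifier $f$, put

$$w_f(x)=\pi\{(T,c):x\in T,\ c=f(x)\}.$$

The *defect* and *cost* of $\pi$ are

$$\beta=\int(1-w_f)\,d\mu,\qquad\Pi_\nu=\int\sqrt{\min(m\mu(T),\nu)}\,d\pi.$$

Let $|T|$ be the number of training patterns in $T$. The empirical counterparts are

$$\hat B=\sum_p(1-w_f(X^p)),\qquad\hat\Pi=\int\sqrt{\min(|T|,\nu)}\,d\pi.$$

We have $\mathbb E\hat B=m\beta$, and $\mathbb E\hat\Pi\le\Pi_\nu$ by concavity.

### 4.1 Training Error and Total Cost

**Lemma 1:**
For every training set, every $f$ and every soft partition, the network $g_\nu$ and its total cost $S$ satisfy

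$$e(g_\nu)+\theta S\le e(f)+\hat B+1+\theta\big(a\hat\Pi(1+\ln m)+\sqrt\nu\big).$$

**Proof:**

Let $g_t$ be the network after $t$ corrections, and let $S_t$ be its total cost. Let $z_t$ be the largest available score, or zero if none is positive. Put $\Phi_t=e(g_t)-e(f)-\hat B$.

Integrate against $\pi$ the gains of the corrections applied to $g_t$. A training example $(x,y)$ contributes at least

$$\mathbf 1[g_t(x)\ne y]-\mathbf 1[f(x)\ne y]-(1-w_f(x)).$$

Indeed, if $g_t$ is wrong there, the contribution is at least $w_f(x)\mathbf 1[f(x)=y]$. If $g_t$ is right, it is at least $-\mathbf 1[f(x)\ne y]-(1-w_f(x))$.

On the other hand, each correction has gain at most $z_t\sqrt{\min(|T|,\nu)}$. Hence

$$\Phi_t\le z_t\hat\Pi.\tag{5}$$

Let $t_1$ be the first time at which $\Phi_t<1$ or the construction stops. For $t<t_1$, inequality (5) shows that the next correction has score at least $\Phi_t/(a\hat\Pi)$. Therefore

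$$\Phi_{t+1}\le\Phi_t\Big(1-\frac{S_{t+1}-S_t}{a\hat\Pi}\Big).$$

If $t_1\ge1$, this gives $1\le\Phi_{t_1-1}\le m\exp(-S_{t_1-1}/(a\hat\Pi))$. One correction costs at most $\sqrt\nu$, so in all cases

$$S_{t_1}\le a\hat\Pi\ln m+\sqrt\nu.$$

At time $t_1$, either $\Phi_{t_1}<1$, or the construction has stopped and $z_{t_1}\le a\theta$. By (5), $\Phi_{t_1}\le1+a\theta\hat\Pi$ in both cases. The claimed inequality thus holds at time $t_1$. It continues to hold afterwards, because no accepted correction increases $e(g_t)+\theta S_t$. □

### 4.2 Risk Bound

Let $u_\nu=\mathbb E\,(4/\sqrt\nu-\delta(X))_+$. This quantity is small when few patterns have nearly tied categories.

**Theorem 3:**
The following hold for every distribution and every soft partition, with an absolute constant $C$.

(a) For every classifier $f$,

$$\mathbb E\Big[R(\hat g)+\frac{\hat K}m\Big]\le R(f)+\beta+Ca\Lambda\ln m\,\frac{\Pi_m+\sqrt m}{m}.$$

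(b) For $f=g^*$ and every real $\nu\in[1,m]$,

$$\mathbb E\Big[\mathcal E(\hat g)+\frac{\hat K}m\Big]\le C\Big(\beta+u_\nu+a\Lambda\ln m\,\frac{\Pi_\nu+\sqrt\nu}{m}\Big).$$

**Proof:**

Take $\nu=m$ in part (a). In both parts, round $\nu$ up to a power of four. This does not increase $u_\nu$, and it at most doubles $\Pi_\nu+\sqrt\nu$. Write

$$\Delta(g)=R(g)-R(f),\qquad b(g)=2\mu\{g\ne f\}/\sqrt\nu.$$

Combine Theorem 2 with Lemma 1, using $\theta=260\Lambda$ and $K_\nu\le S$. With probability at least $1-1/m$,

$$m\Delta(g_\nu)+K_\nu\le m\,b(g_\nu)+Q,\qquad Q=\hat B+Ca\Lambda\ln m\,(\hat\Pi+\sqrt\nu).\tag{6}$$

Now condition on the training set. There are at most $m$ candidates in step 2. Apply Bernstein's inequality with $H=\ln(2m^2)$. With probability at least $1-1/m$, the validation analogue of $|Z(g)|$ is, for every candidate $g$, at most

$$\sqrt{2Hm\mu\{g\ne f\}}+\tfrac43H\le m\,b(g)+4\Lambda\sqrt\nu.$$

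By the choice made in step 2,

$$m\Delta(\hat g)+\hat K\le m\Delta(g_\nu)+K_\nu+m\,b(\hat g)+m\,b(g_\nu)+8\Lambda\sqrt\nu.\tag{7}$$

For (a), substitute (6) into (7) and use $b(g)\le2/\sqrt m$.

For (b), note that $\eta_{g^*}-\eta_g\ge\delta$ wherever $g\ne g^*$. Hence $b(g)\le(\mathcal E(g)+u_\nu)/2$ for every $g$. Inequality (6) becomes $m\mathcal E(g_\nu)/2+K_\nu\le mu_\nu/2+Q$, and (7) then gives

$$m\mathcal E(\hat g)/2+\hat K\le3Q+3mu_\nu+8\Lambda\sqrt\nu.$$

In both parts, divide by $m$ and take expectations. The exceptional events contribute at most $4/m$, since $\hat K\le m$. □

### 4.3 Consistency

**Theorem 4:**
Fix $a$ and the projection, which may be the parabolic one. For every distribution on $[0,1]^N\times\{1,\dots,M\}$, we have $\mathbb E\,\mathcal E(\hat g)\to0$ and $\mathbb E\hat K/m\to0$ as $m\to\infty$.

**Proof:**

Given $\epsilon>0$, choose compact sets $U_c\subseteq\{g^*=c\}$ of total measure at least $1-\epsilon$. Choose $s>0$ so that $2s$ is less than the distance between any two of them.

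Let $\pi$ consist of the balls of radius $s$ with centers in $[-s,1+s]^N$. Weight the centers by Lebesgue measure divided by the volume of one ball. Label a ball $c$ if it meets $U_c$, and label it 1 if it meets none of these sets.

This is a soft partition with $\beta\le\epsilon$ and $\Pi_m=O(\sqrt m)$. Apply Theorem 3(a) with $f=g^*$, let $m\to\infty$, and then let $\epsilon\to0$. □

## 5 Piecewise Smooth Decision Boundaries

Fix $N\ge2$, $\gamma\ge1$, $A\ge2$ and an integer $J\ge1$. A *boundary function* is an $A$-Lipschitz map $\phi:[0,1]^N\to[-1,1]$ with two properties.

1. For each $z$ in the cube there is a polynomial $P_z$ of degree at most $\lceil\gamma\rceil-1$ such that $|\phi(x)-P_z(x)|\le A|x-z|^\gamma$ on the cube.
2. For every $h>0$, the set $\{|\phi|\le h\}$ has volume at most $Ah$.

Let $\mathcal F$ be the family of classifiers whose output is determined by the signs of $J$ boundary functions. It includes regions under Hölder graphs, regions enclosed by smooth surfaces, and partitions in which several categories meet at corners.

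The labels have *noise exponent* $\alpha\in[0,\infty)$ if $\mu\{\delta\le t\}\le At^\alpha$ for all $t>0$. *Bounded noise*, written $\alpha=\infty$, means that $\delta\ge1/A$ almost surely; in that case $r=1/(1+\rho)$.

Let $\mathcal P_\alpha$ be the family of tasks that have noise exponent $\alpha$, input density at most $A$, and a Bayes classifier in $\mathcal F$. From here on, constants may depend on $N,M,D,\gamma,J,A,\alpha$ and $a$.

### 5.1 Rate of Convergence

**Theorem 5:**
Use the projection of even degree $q$. Let $1\le\gamma\le q/2+1$, and let $\mu$ have density at most $A$.

(a) For every distribution of the labels,

$$\mathbb E\big[R(\hat g)+\hat K/m\big]\le\inf_{f\in\mathcal F}R(f)+C\,m^{-1/\max(2,1+\rho)}(\ln m)^{J+2}.$$

(b) For every task in $\mathcal P_\alpha$, with $r$ given by (1),

$$\mathbb E\big[\mathcal E(\hat g)+\hat K/m\big]\le C\,m^{-r}(\ln m)^{J+2}.$$

For $\gamma=1$ the parabolic projection suffices.

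**Proof:**

Let $f\in\mathcal F$ and $h\in[1/m,1]$. Lemma 2 in the appendix supplies a soft partition with

$$\beta\le Ch,\qquad\Pi_\nu\le C(\ln m)^J\max_{h\le t\le1}\min\Big(\sqrt{mt^{1-\rho}},\ \sqrt\nu\,t^{-\rho}\Big).\tag{8}$$

(a) Take $h=m^{-1/\max(2,1+\rho)}$. Then $\sqrt m\le mh$, and $\sqrt{mt^{1-\rho}}\le mh$ for all $t\in[h,1]$. Apply Theorem 3(a).

(b) Take $f=g^*$. There are three cases.

CASE I: $\rho\ge1$. Here $r=1/(1+\rho)$, and the claim follows from (a).

CASE II: $\rho<1$ and $\alpha<\infty$. Put

$$\lambda=m^{-1/(2+\alpha+\alpha\rho)},\qquad\nu=\lambda^{-2},\qquad h=\lambda^{1+\alpha}=m^{-r}.$$

For $t\le\lambda^\alpha$ we have $\sqrt{mt^{1-\rho}}\le mh$. For $t\ge\lambda^\alpha$ we have $\sqrt\nu\,t^{-\rho}\le mh$. Also $\sqrt\nu\le mh$ and $u_\nu\le A(4\lambda)^{1+\alpha}$. Apply Theorem 3(b).

CASE III: $\rho<1$ and $\alpha=\infty$. We may assume that $m\ge16A^2$. Take $\nu=16A^2$ and $h=m^{-1/(1+\rho)}$. Then $u_\nu=0$ and $h^{-\rho}=mh$. Apply Theorem 3(b). □

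By Theorem 1(b), the same risk bounds hold after step 3 has removed every training error.

### 5.2 Optimality of the Rate and the Network Size

The lower bounds use a standard family of boundaries, as in [Mammen & Tsybakov, 1999]. We describe it in full because Section 6 also needs it.

Let $\psi:\mathbb R^{N-1}\to[0,1]$ be smooth, supported in $(0,1)^{N-1}$, and equal to 1 on $[1/4,3/4]^{N-1}$. For an integer $n\ge1$, put $k=n^{N-1}$ and $h=c_0n^{-\gamma}$, so that $k\asymp h^{-\rho}$. Write $x=(x',x_N)$. For $\sigma\in\{0,1\}^k$ define

$$\phi_\sigma(x)=x_N-h\sum_{i\in\{0,\dots,n-1\}^{N-1}}\sigma_i\,\psi(nx'-i).$$

For a sufficiently small constant $c_0\le1/4$, these are boundary functions. The Bayes category will be 1 where $\phi_\sigma>0$ and 2 where $\phi_\sigma<0$.

The bit $\sigma_i$ determines this category on the *box*

$$B_i=\{x:\ nx'-i\in[1/4,3/4]^{N-1},\ 0<x_N<h\},$$

whose volume is $v=2^{1-N}h/k$. Give $\mu$ density 1 on the boxes, and spread its remaining mass uniformly over $V=\{x_N\ge1/2\}$. Only categories 1 and 2 will occur.

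We also use the counting argument of [Baum & Haussler, 1989]. Feed-forward threshold networks on $\hat x$ with at most $w$ weights label any $k\ge\max(w,2)$ points in at most

$$\exp(Cw\ln k)\tag{9}$$

ways. There are at most $\exp(Cw\ln k)$ topologies. Once the earlier neurons are fixed, a neuron with $u$ weights has at most $(k+1)^u$ possible output vectors. A WTA output is determined by at most $M^2$ further threshold comparisons. An output that names no single category counts as an error.

**Theorem 6:**

(a) Every learning method has expected excess risk at least $cm^{-r}$ on some task in $\mathcal P_\alpha$.

(b) For large $k$, there is a $\sigma$ such that every threshold network with at most $ck/\ln k$ weights mislabels at least one eighth of the total volume of the boxes. Consequently, for each small $\epsilon$, some noise-free task in $\mathcal P_\alpha$ requires $c\epsilon^{-\rho}/\ln(1/\epsilon)$ weights to reach excess risk $\epsilon$.

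**Proof:**

(a) Let $\delta=\lambda$ on the boxes and $\delta=1$ on $V$. Changing one bit of $\sigma$ moves the law of the $2m$ examples by squared Hellinger distance at most $4mv\lambda^2$. When this is at most 1, Assouad's lemma [Tsybakov, 2009, Theorem 2.12] shows that every estimator of $\sigma$ gets at least $ck$ bits wrong in expectation, for some $\sigma$.

Estimate each bit by the majority label of the classifier on its box. A wrong bit contributes at least $\lambda v/2$ to the excess risk, so the expected excess risk is at least $c\lambda h$.

First take $\lambda=1$ and $n=\lceil m^{1/(\gamma(1+\rho))}\rceil$. For finite $\alpha$, also take $\lambda=m^{-1/(2+\alpha+\alpha\rho)}$ and $n=\lceil\lambda^{-\alpha/\gamma}\rceil$. Both choices satisfy $4mv\lambda^2\le1$ and the noise condition. They give the two exponents in (1).

(b) The boxes are translates of one another, so a point of the first box determines one point in each box. Fix such a set of $k$ points and choose $\sigma$ uniformly at random. By (9) and Hoeffding's inequality, the probability that some network with $w$ weights mislabels fewer than $k/4$ of them is at most $\exp(Cw\ln k-k/8)$. For $w\le ck/\ln k$ and large $k$, this is at most $1/2$.

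By Fubini's theorem, there is a $\sigma$ for which at least half of these $k$-point sets force $k/4$ errors on every such network. This proves the first claim. For the second, take $h$ to be a sufficiently large constant multiple of $\epsilon$. □

When $\rho\ge1$ or $\alpha=\infty$, Theorem 5(b) gives excess risk $m^{-1/(1+\rho)}$ with $m^{\rho/(1+\rho)}$ weights in expectation, both up to logarithmic factors. By Theorem 6, neither exponent can be improved in the worst case.

## 6 Error-Minimizing Layers

It is natural to regard the ideal $\mathcal A$ as one that minimizes the training error of each new layer. Call a sequence of networks $g_1,g_2,\dots$ *error-minimizing* if it has two properties:

1. $g_t$ has at most $C_1t$ weights, for a fixed constant $C_1$.
2. $g_{t+1}$ makes no more training errors than any correction of $g_t$.

By (2), the *Tower* algorithm with an optimal $\mathcal A$ produces such a sequence, under either output strategy and any rule for breaking ties. If it terminates, we repeat its last network.

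**Theorem 7:**
Fix the projection, $N\ge2$ and $\gamma\ge1$. For every sufficiently large $m$ there is a task in $\mathcal P_0$ on which, with probability $1-o(1)$, every error-minimizing sequence satisfies

$$\mathcal E(g_t)\ge\frac{c\,m^{-1/(2+\rho)}}{\ln^3m}\qquad\text{for all }t\le\frac m{\ln^4m}.$$

The task combines a finely detailed noise-free boundary with a large area of weak signal. Short towers cannot represent the boundary, and longer ones have already fitted the noise.

**Proof:**

Use the family of Section 5.2 with $h\asymp m^{-1/(2+\rho)}/\ln m$, and take $\sigma$ from Theorem 6(b). Let $\delta=1$ on the boxes and $\delta=h$ on $V$.

CASE I: $t\le t_0$, where $t_0=\lfloor ck/(C_1\ln k)\rfloor\asymp h^{-\rho}/\ln m$.

Theorem 6(b) gives $\mathcal E(g_t)\ge ch$.

CASE II: $t_0<t\le m/\ln^4m$.

Put $O_t=e(g^*)-e(g_t)$. This sequence is nondecreasing, since the empty set is a region. With probability $1-o(1)$, the boxes contain at most $2mh$ training patterns. By (3), (9) and $\mathcal E(g_t)\ge0$, we also have, with probability $1-o(1)$ and for all these $t$,

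$$O_t\le C\Big(\sqrt{t\,m\,\mu\{g_t\ne g^*\}\ln m}+t\ln m\Big).\tag{10}$$

The correction $(V,1)$ shows that $O_2\ge-2mh$. Moreover, $mh\le\sqrt{t_0m}$ for large $m$. Thus $O_t-O_2\le C\sqrt{tm\ln m}$. For a suitable constant $C_2\ge1$, some step from $g_s$ to $g_{s+1}$ with $2\le s<t$ therefore gains at most

$$\tau=C_2\sqrt{m\ln m/t}.$$

By property 2, every correction of $g_s$ gains at most $\tau$. Our choice of $h$ gives $h\tau\le C(\ln m)^{-\rho/2}\to0$, uniformly in $t$.

We next show that $g_s$ has fitted much of the noise. Consider balls of volume $v_0=B\tau^2/m$, where $B=240^2$. Their radius tends to zero. For large $m$, those that meet $V$ miss the boxes, and their centers fill a set of volume at most 1. Let $n_j(z)$ count the training patterns of category $j$ in the ball centered at $z$. Integrating over these centers, put

$$I=\int\big(n_2(z)-n_1(z)\big)_+\,dz.$$

For a ball inside $V$, the expected number of patterns is some $b\in[B\tau^2,2B\tau^2]$. The variable $n_2-n_1$ has mean $-hb$ and variance $\varsigma^2\in[b/2,b]$. Its fourth central moment is at most $3\varsigma^4+4\varsigma^2\le11\varsigma^4$. By Hölder's inequality, its mean absolute deviation is at least $\varsigma/\sqrt{11}$. Hence, for large $m$,

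$$\mathbb E(n_2-n_1)_+\ge\sqrt b/10-hb\ge\sqrt b/20.$$

The centers of such balls fill volume at least $1/4$, so $\mathbb EI\ge3\tau$.

Replacing one example changes $I$ by at most $2v_0$. The bounded differences inequality gives

$$\Pr(I<2\tau)\le\exp\big(-m/(2B^2\tau^2)\big)\le\exp(-mh^2)$$

for large $m$. By a union bound, $I\ge2\tau$ for all the values of $t$ under consideration, with probability $1-o(1)$.

In each ball, $g^*$ makes $n_2$ errors. The network $g_s$ makes at most

$$\min(n_1,n_2)+\tau=n_2-(n_2-n_1)_++\tau,$$

since otherwise relabelling the ball would gain more than $\tau$. Integrate over the centers. Each pattern in $V$ receives weight $v_0$, so on $V$ the network $g_s$ makes at least $(I-\tau)/v_0\ge m/(B\tau)$ fewer errors than $g^*$. Allowing for the boxes,

$$O_t\ge O_s\ge\frac m{B\tau}-2mh\ge c\sqrt{tm/\ln m}.$$

Since $t\le m/\ln^4m$, the term $t\ln m$ in (10) is of smaller order than this. It follows that $\mu\{g_t\ne g^*\}\ge c/\ln^2m$. Finally, $\delta\ge h$ almost surely, so $\mathcal E(g_t)\ge ch/\ln^2m$. □

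## 7 Summary and Discussion

A network grown one frozen layer at a time, with each layer reducing the training error, can learn piecewise smooth boundaries at nearly the minimax rate in fixed dimension and under bounded input density. Each layer needs only weighted training of single TLUs. Under unrestricted noise the choice of score matters: no stopping rule within $m/\ln^4m$ layers lets error minimization reach that rate in the worst case.

The results have limits, which suggest further work:

1. The exponent in the running time grows with $D$, and we have made no attempt to obtain practical constants. By Theorem 3, a faster trainer with factor $a$ would increase the estimation term by only that factor.
2. For $\gamma>1$ our proof needs more attributes than the parabolic projection provides. We do not know the best rate attainable by error-reducing spherical neurons alone.
3. The size guarantee is a worst-case statement about a family of tasks. It does not assert that the network is nearly smallest for each training set.
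4. Theorem 7 does not cover error-minimizing towers that have grown to nearly one layer per pattern.

## A Appendix

### A.1 Soft Partitions for Smooth Boundaries

**Lemma 2:**
Under the assumptions of Theorem 5, for every $f\in\mathcal F$ and $h\in[1/m,1]$ there is a soft partition satisfying (8) for all $\nu\ge1$.

**Proof:**

We sort points by the size of each boundary function, using local polynomial approximations. A small random perturbation then turns each cell of this partition into a mixture of regions.

*Perturbed values.* Let $\phi_1,\dots,\phi_J$ define $f$, with local polynomials $P_{i,z}$. Put $h_j=2^{1-j}$, and choose $j_0$ with $h\le h_{j_0}<2h$. For $0\le j\le j_0$, use the grid $s_j\mathbb Z^N\cap[0,1]^N$, where

$$s_j=1\Big/\Big\lceil3\sqrt N\,(8A/h_j)^{1/\gamma}\Big\rceil.$$

Let $\omega$ be uniform in the unit ball of $\mathbb R^{2J(N+1)}$. Divide it into $2J$ blocks, indexed by $i$ and a parity. Write $(\xi_{ij},\zeta_{ij})\in\mathbb R^N\times\mathbb R$ for block $(i,\,j\bmod2)$.

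Given $x$, let $z_{ij}$ be the point of grid $j$ nearest to $x+s_j\xi_{ij}$, with a fixed rule for ties. Then $|x-z_{ij}|\le3\sqrt Ns_j$. Define

$$\tilde\phi_{ij}=P_{i,z_{ij}}(x)+h_j\zeta_{ij}/8.$$

The choice of $s_j$ ensures that $|\tilde\phi_{ij}-\phi_i(x)|\le h_j/4$.

The condition $|\tilde\phi_{ij}|>h_j$ fails at $j=0$. If it holds at $j$, it also holds at $j+1$, because $3h_j/4-h_j/8>h_{j+1}$. Let $j_i\le j_0$ be the first level at which it holds, if there is one. Such a level exists whenever $|\phi_i(x)|>2h_{j_0}$. At that level, $\tilde\phi_{ij_i}$ has the sign of $\phi_i(x)$, and

$$|\phi_i(x)|\le3h_{j_i}.\tag{11}$$

*Types.* If all the $j_i$ exist, define the *type* of $(x,\omega)$ to record, for each $i$, the level $j_i$, the sign of $\tilde\phi_{ij_i}$, and the grid points at levels $j_i-1$ and $j_i$. The type determines $f(x)$.

Fix a type $\tau$ that occurs. Define a polynomial map $\Psi_\tau$ by placing

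$$\big(x/s_j,\ 8P_{i,z_{ij}}(x)/h_j\big)$$

in block $(i,\,j\bmod2)$, for each $i$ and each $j\in\{j_i-1,j_i\}$. The grid points used here are the fixed ones recorded in $\tau$.

Whether $(x,\omega)$ has type $\tau$ depends only on $y=\Psi_\tau(x)+\omega$. The first $N$ coordinates of each block determine its grid point. If these points agree with $\tau$, the last coordinates equal $8\tilde\phi_{ij}/h_j$. By the monotonicity above, two consecutive levels suffice to identify $j_i$.

By (11) and the bound on $|x-z_{ij}|$, the values of $y$ arising from type $\tau$ lie in a set of diameter at most $C$. Thus there is a Borel set $E_\tau$ of volume at most $C$ such that $(x,\omega)$ has type $\tau$ exactly when $\Psi_\tau(x)+\omega\in E_\tau$.

*Regions.* For $y\in E_\tau$, put

$$T_{\tau,y}=\{x:|\Psi_\tau(x)-y|^2\le1\}.$$

The defining polynomial has degree at most $2\max(1,\lceil\gamma\rceil-1)\le q$, so this set is a region. For $\gamma=1$ the local polynomials are constant, and the set is a ball or is empty.

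Label $T_{\tau,y}$ with the value of $f$ determined by $\tau$. Let $\pi$ be the sum over types of Lebesgue measure on $E_\tau$, divided by the volume of the unit ball. The regions of type $\tau$ that contain $x$ then have total weight exactly

$$\Pr_\omega\big((x,\omega)\text{ has type }\tau\big).$$

Hence $\pi$ is a soft partition. Also $w_f(x)=1$ whenever all $|\phi_i(x)|>2h_{j_0}$. The bounds on volume and density give $\beta\le Ch$.

*Cost.* Let $\pi_j$ be the part of $\pi$ coming from types with $\max_ij_i=j$. There are at most $Cj_0^{J-1}$ choices of levels and signs for such a type.

Take $i$ with $j_i=j$. Since $\gamma\ge1$, we have $h_j\le Cs_j$. By (11) and the Lipschitz property, every grid cell with corner $z_{ij}$ lies in $\{|\phi_i|\le Cs_j\}$. That set has volume at most $Cs_j$, which leaves at most $Cs_j^{1-N}\le Ch_j^{-\rho}$ choices for $z_{ij}$.

Every other recorded point belongs to a grid at least as coarse and lies within a bounded number of its grid steps from $z_{ij}$. It therefore has a bounded number of choices. The total weight of $\pi_j$ is at most $Cj_0^{J-1}h_j^{-\rho}$.

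By (11),

$$\int\mu(T)\,d\pi_j\le\mu\{\min_i|\phi_i|\le3h_j\}\le Ch_j.$$

The Cauchy–Schwarz inequality now gives

$$\int\sqrt{\min(m\mu(T),\nu)}\,d\pi_j\le Cj_0^{J-1}\min\Big(\sqrt{mh_j^{1-\rho}},\ \sqrt\nu\,h_j^{-\rho}\Big).$$

Summing over $1\le j\le j_0=O(\ln m)$ proves (8). □
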